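# Probable low degree and its application to topic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior inference in topic models is NP-hard in the worst case, but it is often expected to be easy on the documents that a model actually generates. We prove a statement of this kind for latent Dirichlet allocation (LDA), with no assumption on the topics. Let the Dirichlet parameters be arbitrary positive numbers with sum $A$, and let the document have $N\le nA$ words. The posterior mean of the topic mixture is then, up to relative mean-square error $\varepsilon$, a polynomial of degree $(1/\varepsilon)^{O(\sqrt n)}$ in the word counts. Hence, for fixed $n$ and $\varepsilon$, a deterministic polynomial-time algorithm attains the Bayes risk within a factor $1+\varepsilon$, for every topic matrix. For a fixed Dirichlet parameter and documents of any length, we also show that LDA can be learned in polynomial time to within a factor $1+\varepsilon$ in perplexity, without anchor words or rank conditions. The inference result does not extend to the Correlated Topic Model unless noisy 3-XOR is easy. The main proof continues analytically, to complex values, the rate at which words are deleted from a document.

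## 1. Introduction

Most uses of a topic model require the posterior of the topic mixture $\theta$ of a document. For LDA (Blei et al., 2003), Sontag and Roy (2011) showed that MAP inference is NP-hard, and that so is posterior sampling when the Dirichlet parameters are very small. Simple heuristics nevertheless work well. Than and Ho (2013) proposed that most instances are easy. They introduced *probable convexity* to make this precise for the Correlated Topic Model (CTM) of Blei and Lafferty (2007). Their bound is informative only when the prior covariance is of order at most $1/\log K$, where $K$ is the number of topics.

The underlying question is whether, for an arbitrary topic matrix, the posterior of a typical document can be computed efficiently. The positive answers we know of restrict the model. If all Dirichlet parameters are at least one, the posterior is log-concave and can be sampled (Lovász and Vempala, 2007). Arora et al. (2016) and Bing et al. (2022) estimate $\theta$ under condition-number assumptions, from documents long enough to determine it. For sparse regression with a random support, Chandrasekaran et al. (2025) allow arbitrary designs but lose polynomial factors against the optimal error.

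Typicality is not enough in general. Spike-and-slab priors are predicted to have computationally hard phases even for random designs (Krzakala et al., 2012). For some priors, posterior sampling is cryptographically hard on typical data (Gupta et al., 2024).

We show that LDA has no such hard phase when the document length is proportional to the total Dirichlet mass $A$. If $N\le nA$, posterior expectations are close to polynomials in the word counts, of a degree that depends only on $n$ and the accuracy (Theorem 3). A linear system of polynomial size therefore gives a $(1+\varepsilon)$-Bayes-optimal estimator (Corollary 2). The topics may be linearly dependent or adversarial, and $K$ may be far larger than $N$.

For a fixed symmetric Dirichlet parameter, the condition reads $N=O(K)$. In this regime the posterior keeps a constant fraction of the prior variance, so it cannot be replaced by a point estimate of the truth. The condition does not simplify the worst case. Adding topics that use only fresh words increases $A$ at will and leaves the posterior of a given document's topic assignments unchanged.

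A second consequence concerns learning. Known polynomial-time methods assume, for example, anchor words (Arora et al., 2012) or linearly independent topics (Anandkumar et al., 2012). The assumption-free predictor of Sharan et al. (2018) costs time exponential in the mutual information between past and future words, which can be of order $K$. For Dirichlet parameters bounded below, we learn a predictor with nearly optimal perplexity in polynomial time, for every topic matrix and every document length (Theorem 5).

For CTM the answer is negative. Under the noisy 3-XOR assumption, its posterior mean is hard to approximate on typical documents with $N\le K$ (Theorem 4).

The proof uses several known ideas. Low-degree polynomials as estimators were studied by Hopkins and Steurer (2017) and Schramm and Wein (2022). Our noise process is the gamma autoregression of Gaver and Lewis (1980), together with its count version (Steutel and van Harn, 1979). Lemma 4 is a form of second quantization on Poisson space (Surgailis, 1984). Complex noise rates and conformal maps were used on the Hamming cube by Eskenazis and Ivanisvili (2020). To our knowledge, the degree bound for posteriors and its consequences are new.

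**Organization:** Section 2 defines probable low degree. Section 3 proves the degree bound for the gamma–Poisson model. Section 4 transfers it to LDA and treats CTM. Section 5 gives the learning algorithm, and Section 6 states what remains open.

**Notation:**

| Symbol | Meaning |
|---|---|
| $V,\ K,\ N$ | vocabulary size, number of topics, document length |
| $\beta$ | $K\times V$ matrix whose rows $\beta_k$ are probability vectors |
| $\alpha_k,\ A$ | positive Dirichlet parameters and their sum |
| $d$ | vector of word counts, with $z^d=\prod_v z_v^{d_v}$ |
| $\mathcal P_D$ | polynomials in $d$ of degree at most $D$ |
| $\lVert X\rVert$ | $(\mathbb E\lvert X\rvert^2)^{1/2}$, for a random variable $X$ |
| $\lvert u\rvert,\ \lVert u\rVert_1$ | Euclidean and $\ell_1$ norms of a vector $u$ |
| $\mathrm{Poi}(\mu)$ | independent Poisson variables with means $\mu_v$ |

The letter $c$ and the constants in $O(\cdot)$ are absolute.

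## 2. Probable low degree

We ask for a function to be simple on most documents, rather than on all of them.

**Definition 1 (probable low degree).** Let $d$ be a random count vector. A function $f(d)$ is *$(D,\varepsilon)$-polynomial* if $\|f(d)-p(d)\|^2\le\varepsilon$ for some $p\in\mathcal P_D$.

Every function of an $N$-word document is $(N,0)$-polynomial, because $\prod_v\binom{d_v}{b_v}$ is the indicator of $d=b$ when $\sum_v b_v=N$. Degree $N$ can be necessary: the $\pm1$ parity of a $\mathrm{Binomial}(N,1/2)$ count is orthogonal to $\mathcal P_{N-1}$. The notion is useful when $D$ does not grow with the instance.

**Definition 2 (Lipschitz query).** A *Lipschitz query* is a function $g(\theta)=\psi(C(\theta-\mathbb E\theta))$, where $C$ is a matrix with $\mathbb E|C(\theta-\mathbb E\theta)|^2\le1$ and $\psi$ is real and 1-Lipschitz.

Standardized linear functionals of $\theta$ are Lipschitz queries. So are 1-Lipschitz test functions of a standardized coordinate, which describe its whole posterior marginal.

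Low degree leads to algorithms through the following standard result.

**Lemma 1** (Györfi et al., 2002, Theorem 11.3). *Let $|Y|\le1$, let $m(X)=\mathbb E[Y\mid X]$, and let $\mathcal F$ be a linear space of functions of dimension $J$. Fit least squares over $\mathcal F$ to $M$ independent copies of $(X,Y)$ and truncate to $[-1,1]$. The result $\hat m$ satisfies*
$$\mathbb E(\hat m(X)-m(X))^2\le 8\inf_{f\in\mathcal F}\|f(X)-m(X)\|^2+cJ(1+\log M)/M .$$

Since $\dim\mathcal P_D\le(V+1)^D$, a bounded query whose posterior expectation is $(D,\varepsilon)$-polynomial can be answered, with mean-square error $O(\varepsilon)$, by regression on simulated documents.

## 3. Degree of the gamma–Poisson posterior

We first consider the gamma–Poisson model (Canny, 2004) with exposure $\lambda>0$:
$$x_k\sim\mathrm{Gamma}(\alpha_k,1)\ \text{independently},\qquad d\mid x\sim\mathrm{Poi}(\lambda\beta^tx).\tag{1}$$

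For $0<\rho<1$, let $y_k$ be independent nonnegative variables, independent of $(x,d)$, with
$$\mathbb E e^{-ty_k}=\Big(\frac{1+\rho t}{1+t}\Big)^{\alpha_k}.$$
They exist: $y_k$ is compound Poisson with jump intensity $\alpha_k(e^{-u}-e^{-u/\rho})\,du/u$. Multiplying Laplace transforms shows that
$$x'=\rho x+y\quad\text{has the same law as }x.\tag{2}$$
This property of the gamma law is called self-decomposability.

**Theorem 1.** *In model (1), let $X=\varphi(x)$ be square integrable and let $0<\eta<1$. Put $\delta=\|\varphi(x')-\varphi(x)\|$, with $\rho=1-\eta$ in (2). For every $D$ there is $p\in\mathcal P_D$ such that*
$$\big\|\mathbb E[X\mid d]-p(d)\big\|\le\sqrt{\delta(2\|X\|+\delta)}+\exp\!\Big(-D\,(\eta/4)^{8\sqrt{1+\lambda}}\Big)\|X\| .$$

The quantity $\delta$ concerns the prior alone, and the topic matrix does not appear in the bound. Since $\mathrm{Cov}(x,x')=\rho\,\mathrm{Cov}(x)$, every matrix $C$ with $\mathbb E\,Cx=0$ satisfies
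$$\mathbb E|C(x'-x)|^2=2(1-\rho)\,\mathbb E|Cx|^2.\tag{3}$$
Taking $D=\lceil(4/\eta)^{8\sqrt{1+\lambda}}\log(1/\eta)\rceil$ gives the following.

**Corollary 1.** *Let $X=\psi(Cx)$, where $\psi$ is 1-Lipschitz, $\psi(0)=0$, $\mathbb E\,Cx=0$ and $\mathbb E|Cx|^2\le2$. For $0<\eta\le1/2$, the function $\mathbb E[X\mid d]$ is $(D,O(\sqrt\eta))$-polynomial with $D\le\eta^{-c\sqrt{1+\lambda}}$.*

### 3.1 Proof of Theorem 1

The step from $x$ to $x'$ can be imitated on the document without knowing $x$. Keep each word of $d$ independently with probability $\rho$, and call the result $d^\circ$. Draw $e\sim\mathrm{Poi}(\lambda\beta^ty)$ and set $d'=d^\circ+e$.

Given $(x,y)$, the vectors $d^\circ$ and $e$ are independent and Poisson, and their means add up to $\lambda\beta^tx'$. So $(x',d')$ has the same law as $(x,d)$. Also, $(x,d^\circ)$ follows model (1) with exposure $\rho\lambda$. Define
$$P_\rho f(d)=\mathbb E[f(d')\mid d].$$
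This is a contraction on $L^2$ of the law of $d$.

The document $d'$ is a degraded copy of $d$, yet it says as much about $x'$ as $d$ says about $x$. This forces posterior expectations to be stable.

**Lemma 2.** *Let $m(d)=\mathbb E[X\mid d]$ and $\delta=\|\varphi(x')-\varphi(x)\|$. Then*
$$\|m(d)-P_\rho m(d)\|^2\le\delta(2\|X\|+\delta),\qquad \big\|m(d)-\mathbb E[X\mid d^\circ]\big\|^2\le\delta(2\|X\|+\delta).$$

**Proof.** Let $r=\|X-m(d)\|\le\|X\|$. Equality in law gives $\|\varphi(x')-m(d')\|=r$, and hence $\|X-m(d')\|\le r+\delta$.

Given $d$, the pair $(d^\circ,e)$ is independent of $x$. Thus $m(d)=\mathbb E[X\mid d,d^\circ,e]$, and Pythagoras' theorem gives
$$\|m(d)-m(d')\|^2=\|X-m(d')\|^2-r^2\le\delta(2r+\delta).$$
Conditioning on $d$ proves the first claim.

For the second, $\mathbb E[X\mid d^\circ]=\mathbb E[X\mid d^\circ,e]$ is the projection of $m(d)$ onto the functions of $(d^\circ,e)$. The variable $m(d')$ is one such function, so it is at least as far from $m(d)$. ∎

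It remains to show that $P_\rho m$ is close to a polynomial. For a reversible noise operator this would follow from the spectral theorem. Ours is not reversible, because words leave one at a time and arrive in bursts. The next theorem, proved in Section 3.2, provides the substitute.

**Theorem 2.** *For every square-integrable $f(d)$, every $0<\eta<1$ and every $D$,*
$$\min_{p\in\mathcal P_D}\|P_{1-\eta}f-p\|\le\exp\!\Big(-D\,(\eta/4)^{8\sqrt{1+\lambda}}\Big)\|f\|.$$

**Proof of Theorem 1.** Apply Theorem 2 to $f=m$, noting that $\|m\|\le\|X\|$. Then use the first bound of Lemma 2 and the triangle inequality. ∎

### 3.2 Proof of Theorem 2

Put $q=\lambda/(1+\lambda)$ and $s=\sqrt q$. We show that $P_\rho$ remains a contraction for complex $\rho$ in
$$\Omega=\{\rho\in\mathbb C:\ |\rho|+s|1-\rho|<1\}.$$
This set is open, bounded and convex, and it contains $[0,1)$. It depends only on $\lambda$.

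For $z\in\mathbb C^V$ with $\max_v|z_v|<1/q$, the generating function $G(z)=\mathbb Ez^d$ satisfies
$$G(z)=\prod_k\Big(\frac{1-q}{1-q\,\beta_k\cdot z}\Big)^{\alpha_k},\qquad \log G(z)=\sum_k\alpha_k\sum_{j\ge1}\frac{q^j}{j}\big((\beta_k\cdot z)^j-1\big).\tag{4}$$
Call $z$ *admissible* if $\max_v|z_v|<1/s$. For such $z$, the function $E_z(d)=z^d/G(z)$ is square integrable.

Write $z(\rho)=1-\rho+\rho z$, coordinatewise. If $z\in[0,1]^V$ and $\rho\in\Omega$, then $z(\rho)$ is admissible, because $|1-\rho|+|\rho|<1/s$. For real $\rho\in(0,1)$ we have $\mathbb E[z^{d^\circ}\mid d]=z(\rho)^d$ and $\mathbb Ez^e=G(z)/G(z(\rho))$. Therefore
$$P_\rho E_z=E_{z(\rho)}.\tag{5}$$

Let $\mathcal H$ be the Hilbert space of families $F=(F_{k,j})_{k\le K,\,j\ge1}$, where $F_{k,j}$ is a complex function of $j$ words, with
$$\|F\|_{\mathcal H}^2=\sum_k\alpha_k\sum_{j\ge1}\frac{q^j}{j}\int|F_{k,j}|^2\,d\beta_k^{\otimes j}.$$
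For admissible $z$, define $H_z\in\mathcal H$ by $(H_z)_{k,j}(w_1,\dots,w_j)=z_{w_1}\cdots z_{w_j}-1$. Expanding the inner product and using (4) gives
$$\langle H_z,H_{z'}\rangle_{\mathcal H}=\log G(z\bar z')-\log G(z)-\log G(\bar z'),$$
where $z\bar z'$ is the coordinatewise product. Hence
$$\mathbb E\big[E_z\overline{E_{z'}}\big]=\exp\langle H_z,H_{z'}\rangle_{\mathcal H}.\tag{6}$$

Define
$$(T_\rho F)_{k,j}(w_1,\dots,w_j)=\sum_{\emptyset\ne S\subseteq\{1,\dots,j\}}\rho^{|S|}(1-\rho)^{j-|S|}F_{k,|S|}(w_S).$$
Expanding $\prod_l(1-\rho+\rho z_{w_l})$ shows that $T_\rho H_z=H_{z(\rho)}$.

**Lemma 3.** *For $\rho\in\Omega$, the operator $T_\rho$ is a contraction on $\mathcal H$.*

**Proof.** The operator acts on each topic separately, so fix $k$ and omit it. Let $a=|\rho|$ and $b=|1-\rho|$, so that $a+bs<1$. By Cauchy–Schwarz,
$$|(T_\rho F)_j|^2\le\Big(\sum_{S\neq\emptyset}|S|\,a^{|S|}(bs)^{j-|S|}\Big)\Big(\sum_{S\ne\emptyset}a^{|S|}(b/s)^{j-|S|}\frac{|F_{|S|}(w_S)|^2}{|S|}\Big).$$
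The first factor equals $ja(a+bs)^{j-1}\le ja$. Let $I_i=\int|F_i|^2d\beta_k^{\otimes i}$. Integrate, multiply by $q^j/j$ and sum over $j$. Using $q/s=s$, we obtain
$$\sum_j\frac{q^j}{j}\int|(T_\rho F)_j|^2d\beta_k^{\otimes j}\le a\sum_{i\ge1}\frac{(aq)^iI_i}{i}\sum_{j\ge i}\binom ji(bs)^{j-i}=\sum_{i\ge1}\frac{q^iI_i}{i}\Big(\frac{a}{1-bs}\Big)^{i+1}.$$
The last ratio is less than one. ∎

**Lemma 4.** *Let $f=\sum_ic_iE_{z_i}$ be a finite sum with $z_i\in[0,1]^V$, and put $f_\rho=\sum_ic_iE_{z_i(\rho)}$. Then $\rho\mapsto f_\rho$ is a holomorphic map from $\Omega$ to $L^2$, and $\|f_\rho\|\le\|f\|$. Its Taylor coefficient of order $r$ at $\rho=0$ lies in $\mathcal P_r$.*

**Proof.** Let $\Gamma$ and $\Gamma'$ be the Gram matrices of the vectors $H_{z_i}$ and $T_\rho H_{z_i}$. Lemma 3 gives $0\preceq\Gamma'\preceq\Gamma$. By the Schur product theorem, this order is preserved by entrywise powers, and hence by the entrywise exponential. By (6), this gives $\|f_\rho\|\le\|f\|$.

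For each $d$, the value $f_\rho(d)$ is holomorphic in $\rho$. Finitely supported functions are dense in $L^2$, so the uniform norm bound makes $f_\rho$ weakly holomorphic, and therefore holomorphic.

Evaluation at a document of positive probability is continuous on $L^2$, so Taylor coefficients can be computed pointwise. We have
$$E_{z(\rho)}(d)=\frac1{G(z(\rho))}\sum_{b\in\mathbb N^V}\rho^{\sum_vb_v}\prod_v\binom{d_v}{b_v}(z_v-1)^{b_v}.$$
The first factor does not involve $d$. The coefficient of $\rho^r$ thus has degree at most $r$ in $d$. ∎

**Lemma 5.** *Let $\Phi$ map $\Omega$ conformally onto the unit disc, with $\Phi(0)=0$. Then*
$$|\Phi(1-\eta)|\le1-(\eta/4)^{8\sqrt{1+\lambda}}.$$

**Proof.** Let $\kappa=1-s\ge\frac1{2(1+\lambda)}$. The disc $|\rho|<\kappa/2$ lies in $\Omega$.

For $t>0$ and complex $\zeta$ we have $|t+\zeta|\le t+\operatorname{Re}\zeta+|\zeta|^2/(2t)$. For $0<t<1$, applying this twice gives
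$$|t+\zeta|+s|1-t-\zeta|\le1-\kappa(1-t)+\kappa|\zeta|+\frac{|\zeta|^2}{2t(1-t)} .$$
The right side is less than one when $|\zeta|\le\frac12(1-t)\sqrt{\kappa t}$. So $\Omega$ contains the disc of this radius around $t$.

By the Schwarz–Pick lemma, the hyperbolic metric of $\Omega$, with curvature $-1$, has density at most $2/\operatorname{dist}(t,\partial\Omega)$. Integrate along the real axis, using the first disc for $t\le\kappa/4$ and the second afterwards. The hyperbolic distance $h$ from $0$ to $1-\eta$ satisfies
$$h\le2+\frac4{\sqrt\kappa}\int_0^{1-\eta}\frac{dt}{(1-t)\sqrt t}\le2+\frac4{\sqrt\kappa}\log\frac4\eta\le8\sqrt{1+\lambda}\,\log\frac4\eta .$$
Finally, $|\Phi(1-\eta)|=\tanh(h/2)\le1-e^{-h}$. ∎

**Proof of Theorem 2.** The functions $E_z$ with $z\in[0,1]^V$ span a dense subspace of $L^2$. Indeed, if $u$ is orthogonal to all of them, the absolutely convergent series $\sum_du(d)\Pr(d)z^d$ vanishes on the cube, so $u=0$. Since $P_{1-\eta}$ is bounded, it suffices to treat $f$ as in Lemma 4.

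Let $u$ be a unit vector orthogonal to $\mathcal P_D$. By Lemma 4, the function $\rho\mapsto\mathbb E[f_\rho\bar u]$ is holomorphic on $\Omega$, is bounded by $\|f\|$, and vanishes to order at least $D+1$ at $0$. The Schwarz lemma gives
$$\big|\mathbb E[f_{1-\eta}\bar u]\big|\le|\Phi(1-\eta)|^{D+1}\|f\|.$$
By (5), $f_{1-\eta}=P_{1-\eta}f$. Apply Lemma 5 and take the supremum over $u$. ∎

## 4. Posterior inference of topic mixtures in LDA

LDA generates a document as follows:

1. Draw $\theta\sim\mathrm{Dirichlet}(\alpha_1,\dots,\alpha_K)$.
2. For $i=1,\dots,N$, draw a topic from $\theta$ and draw the word $w_i$ from that topic.

The count vector $d$ is sufficient for $\theta$.

### 4.1 Some results

**Theorem 3.** *Let $n\ge1$ and $0<\varepsilon\le1/2$. Consider any LDA model and any length $N\le nA$. For every Lipschitz query $g$, the function $\mathbb E[g(\theta)\mid d]$ is $(D,\varepsilon)$-polynomial with*
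$$D\le(1/\varepsilon)^{c\sqrt n}.$$

**Proof.** Let $\eta\le1/24$ be a sufficiently small absolute multiple of $\varepsilon^2$. If $N\le n/\eta^3$, degree $N$ is exact and obeys the stated bound. So assume $N>n/\eta^3$, which implies $A>\eta^{-3}$.

Because $\sum_k\theta_k=1$, we can absorb the centering into $C$. After subtracting a constant, we may write $g(\theta)=\psi(C\theta)$ with $\mathbb E\,C\theta=0$ and $\psi(0)=0$.

*Coupling.* Extend the document to an infinite sequence of words, and let $M_\ell=\mathbb E[g\mid w_1,\dots,w_\ell]$. Draw an independent $S\sim\mathrm{Gamma}(A,1)$. Then $x=S\theta$ has the prior in (1). Put
$$\lambda=(1+\eta)N/A,\qquad\rho=(1-\eta)/(1+\eta).$$
Draw $\ell_+\sim\mathrm{Poi}(\lambda S)$ and $\ell_-\sim\mathrm{Binomial}(\ell_+,\rho)$, and let $d_\pm$ count the first $\ell_\pm$ words. The triple $(x,d_+,d_-)$ has the law of $(x,d,d^\circ)$ in Section 3.1.

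The lengths are independent of $\theta$ and the words, so $\mathbb E[g\mid d_\pm]=M_{\ell_\pm}$. They have means $(1\pm\eta)N$ and variances at most $6nN$. By Chebyshev's inequality,
$$\Pr(\ell_-\le N\le\ell_+)\ge1-12\eta\ge1/2.\tag{7}$$

*Approximation at a random length.* Let $X=\psi(Cx/A)$. Then $\mathbb E|Cx/A|^2\le1+1/A\le2$ and
$$\|X-g\|\le\|S/A-1\|=A^{-1/2}\le\eta.$$
Corollary 1 at exposure $\rho\lambda\le n$ gives a polynomial $p$ of degree at most $\eta^{-O(\sqrt n)}$ with $\|p(d_-)-\mathbb E[X\mid d_-]\|^2=O(\sqrt\eta)$. The second bound of Lemma 2, with (3) and $1-\rho\le2\eta$, gives $\|\mathbb E[X\mid d_+]-\mathbb E[X\mid d_-]\|^2=O(\sqrt\eta)$. Replacing $X$ by $g$, we get
$$\mathbb E\big[(p(d_-)-M_{\ell_-})^2+(M_{\ell_+}-M_{\ell_-})^2\big]=O(\sqrt\eta).$$

*Return to length $N$.* By (7), there are fixed values $a\le N\le b$ of $(\ell_-,\ell_+)$ at which the conditional expectation of this quantity is $O(\sqrt\eta)$. Since $M_\ell$ is a martingale, $\|M_N-M_a\|\le\|M_b-M_a\|$. Writing $d_a$ for the counts of the first $a$ words, we conclude that $\|p(d_a)-M_N\|^2=O(\sqrt\eta)$.

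Finally, replace $p(d_a)$ by $\mathbb E[p(d_a)\mid d]$. This does not increase the error, because $M_N$ is a function of $d$. Given $d$, the vector $d_a$ is multivariate hypergeometric, and its moments of order $r$ are polynomials of degree at most $r$ in $d$. So the degree does not increase either. ∎

**Corollary 2.** *Under the same assumptions, let $\hat\theta(d)$ be the coordinatewise $L^2$ projection of $\theta$ onto $\mathcal P_D$, with $D=\lceil(n/\varepsilon)^{c\sqrt n}\rceil$. Then*
$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^t\preceq(1+\varepsilon)\,\mathbb E\,\mathrm{Cov}(\theta\mid d),\qquad\mathbb E\big\|\hat\theta-\mathbb E[\theta\mid d]\big\|_1\le\sqrt{\varepsilon K/A}.$$
*Given $\alpha$, $\beta$ and $d$, the estimate is computable deterministically in $(K+V+D)^{O(D)}$ arithmetic operations. For rational inputs and fixed $n,\varepsilon$, this takes polynomial time.*

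**Proof.** For $u\in\mathbb R^K$, the variable $u\cdot\hat\theta$ is also the projection of $\mathbb E[u\cdot\theta\mid d]$ onto $\mathcal P_D$. Theorem 3 with accuracy $\varepsilon/(1+n)$ gives
$$\big\|u\cdot\hat\theta-\mathbb E[u\cdot\theta\mid d]\big\|^2\le\frac{\varepsilon}{1+n}\mathrm{Var}(u\cdot\theta).\tag{8}$$
The left side is the excess of the risk of $u\cdot\hat\theta$ over the Bayes risk.

To bound the Bayes risk from below, reveal the topic assignments. Their count vector $T$ has covariance $N(N+A)\mathrm{Cov}(\theta)$, and the posterior mean becomes $(\alpha+T)/(A+N)$. The remaining risk is
$$\frac A{A+N}\mathrm{Var}(u\cdot\theta)\ge\frac1{1+n}\mathrm{Var}(u\cdot\theta).$$
With (8), this proves the first claim. The second follows from (8), the bound $\mathrm{Var}(\theta_k)\le\alpha_k/A^2$, and Cauchy–Schwarz.

The projection solves the normal equations for at most $(V+1)^D$ monomials. Their entries are moments of $(\theta,d)$ of order $O(D)$. The multinomial and Dirichlet moment formulas express each as a sum of $(K+D)^{O(D)}$ explicit terms. Gaussian elimination then finds a solution. ∎

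Thus one estimator is within a factor $1+\varepsilon$ of optimal for every quadratic loss at once. For a fixed symmetric $\alpha$ and $N=O(K)$, it also gives the posterior mean to any constant accuracy in $\ell_1$.

### 4.2 Implication to related models

Section 3 extends to gamma–Poisson factor models in which topic $k$ has its own exposure $\lambda_k\le\lambda$. One uses $q_k=\lambda_k/(1+\lambda_k)$ in the $k$th term of (4) and of $\mathcal H$. Lemma 3 still holds on $\Omega$, because $q_k\le q$.

Correlated priors behave differently. In CTM, $\theta_k\propto e^{\xi_k}$ with $\xi\sim\mathcal N(\mu,\Sigma)$.

For a uniformly random secret $s\in\{\pm1\}^m$, a *noisy 3-XOR sample* consists of three independent uniform indices $i_1,i_2,i_3$ and a sign $b$ with conditional mean $\frac12s_{i_1}s_{i_2}s_{i_3}$. We use the following assumption: no randomized polynomial-time algorithm recovers 99% of $s$ from $m^{1.3}$ samples, with probability at least $1/2$, for all large $m$. Known efficient methods need about $m^{3/2}$ samples (see Alekhnovich, 2003; Feldman et al., 2015).

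**Theorem 4.** *Under this assumption there is $\varepsilon_0>0$ with the following property. No polynomial-time algorithm achieves $\mathbb E\|\hat\theta-\mathbb E[\theta\mid d]\|_1\le\varepsilon_0$ for all CTMs with $\mu=0$ and $\max_k\Sigma_{kk}\le10$, on documents of $N\le K$ words drawn from the model.*

**Proof.** *The model.* Index $K=8m^3$ topics by $(i_1,i_2,i_3,\sigma_1,\sigma_2,\sigma_3)$, with $\sigma_l=\pm1$. Let $\gamma\sim\mathcal N(0,I_m)$, and give this topic the log-weight $\sum_l\sigma_l\gamma_{i_l}$. Then $\theta=\pi^{\otimes3}$, where $\pi(i,\sigma)\propto e^{\sigma\gamma_i}$. The topic emits the word $(i_1,i_2,i_3,b)$, where the sign $b$ has mean $\frac12\sigma_1\sigma_2\sigma_3$. Take $N=\lceil m^{1.2}\rceil$.

To make $\Sigma$ nonsingular, add independent $\mathcal N(0,m^{-6})$ noise to the log-weights. With high probability this changes $\theta$ by $o(1/N)$ in $\ell_1$. It therefore changes the law of the document by $o(1)$ in total variation, and affects the estimation errors below by $o(1)$.

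*The posterior concentrates.* Put $r_i=\pi(i,+)+\pi(i,-)$ and $u_i=\pi(i,+)-\pi(i,-)$. A word has probability
$$\tfrac12r_{i_1}r_{i_2}r_{i_3}+\tfrac b4u_{i_1}u_{i_2}u_{i_3}.$$
Among $J$ candidate distributions, the minimum-distance estimate has expected $\ell_1$ error at most three times the best error plus $O(\sqrt{\log J/N})$ (Devroye and Lugosi, 2001, Chapter 6). Apply it to a $1/m$-net of the possible $\pi$, for which $\log J=O(m\log m)$. This gives $\tilde\pi$ with $\|\tilde r-r\|_1\to0$ and $\|\tilde u^{\otimes3}-u^{\otimes3}\|_1\to0$ in probability.

Let $\tau=\mathrm{sign}(u)\cdot\tilde u$. Contracting the tensors with $\mathrm{sign}(u)$ three times and twice gives
$$\tau^3-\|u\|_1^3\to0,\qquad\big\|\tau^2\tilde u-\|u\|_1^2u\big\|_1\to0.$$
Since $\|u\|_1$ tends to a positive constant, $\|\tilde u-u\|_1\to0$. Hence $\tilde\theta=\tilde\pi^{\otimes3}$ is consistent, and
$$\mathbb E\big\|\mathbb E[\theta\mid d]-\theta\big\|_1\le2\,\mathbb E\|\tilde\theta-\theta\|_1\to0.$$

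*The reduction.* Given XOR samples, draw the magnitudes $|\gamma_i|$ and let the unknown signs be $s_i$. Accept a sample with probability $\prod_l\cosh\gamma_{i_l}/\max_i\cosh^3\gamma_i$. Multiply its sign by an independent sign of mean $\prod_l\tanh|\gamma_{i_l}|$. The accepted samples are words from the model. With high probability the acceptance rate is $m^{-o(1)}$, so $m^{1.3}$ samples yield $N$ words.

Suppose an algorithm as in the statement exists. Marginalizing its output gives $\hat u$ with $\|\hat u-u\|_1\le4\varepsilon_0$, with probability at least $3/4-o(1)$. A wrong sign at index $i$ costs at least $|u_i|$. By the law of large numbers, with high probability every set of at least $m/100$ indices has $\sum|u_i|\ge c_0$, for an absolute $c_0>0$. With $\varepsilon_0=c_0/5$, the vector $\mathrm{sign}(\hat u)$ recovers 99% of $s$, contradicting the assumption. ∎

## 5. A polynomial-time algorithm for learning LDA

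Now suppose that $\beta$ and $\alpha$ are unknown. Arbitrary topics need not be identifiable, so we learn the distribution of documents, measured by held-out perplexity. Let $P_t$ be the true conditional law of $w_{t+1}$ given $w_1,\dots,w_t$.

**Theorem 5.** *Fix $a\in(0,1]$ and $\varepsilon\in(0,1/2]$. Consider any LDA model with $\min_k\alpha_k\ge a$, and any length $N$. Given $K$ and $\mathrm{poly}(V)$ independent documents of length $N$, Algorithm 1 runs in time $\mathrm{poly}(K,V,N)$. It returns predictors $Q_t$ such that*
$$\mathbb E\,\mathrm{KL}(P_t\,\|\,Q_t)\le\varepsilon\qquad\text{for all }t<N.$$
*The expectation is over the corpus and a new document.*

By the chain rule, the learned document distribution has expected divergence at most $\varepsilon N$ from the truth. Its expected log-perplexity exceeds that of the true model by at most $\varepsilon$.

### 5.1 Derivation of the algorithm

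The probability $P_t(v)$ is the posterior mean of the linear functional $(\beta^t\theta)_v$. By Theorem 3 it has low degree when $t=O(K)$. It is also the regression function of the observable indicator of $w_{t+1}=v$, so it can be fitted from raw text. Longer prefixes add little information about the next word and can be truncated.

Choose an integer $R$ with $\log(e(1+R))/R\le\varepsilon/2$, and choose $\delta$ with $9(\delta/a)^{1/4}=\varepsilon/2$. Let $D$ be the degree bound of Theorem 3 for $n=R/a$ and accuracy $a\delta^2/32$. All three depend only on $a$ and $\varepsilon$.

> **Algorithm 1: learning LDA by polynomial regression**
>
> **Input:** $M\ge V$ documents.
>
> **Step 1.** Let $\hat f_v=(1+M_v)/(M+V)$, where $M_v$ documents begin with word $v$.
>
> **Step 2.** For each $t\le\min(RK,N-1)$ and each $v$, regress the indicator of $w_{t+1}=v$ on the monomials of degree at most $D$ in the counts of $w_1,\dots,w_t$. Truncate the fitted function to $[0,1]$ and call it $\hat P_t(v)$.
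>
> **Step 3.** Set $Q_t=(1-\delta)\hat P_t/\|\hat P_t\|_1+\delta\hat f$, reading the normalized vector as uniform if $\hat P_t=0$. For $t>RK$, apply $Q_{RK}$ to the first $RK$ words.

### 5.2 Why does regression suffice?

**Proof of Theorem 5.** *Short prefixes.* Let $t\le RK$, so that $t\le nA$. Put $f_v=\sum_k\alpha_k\beta_{kv}/A$. Then
$$\mathrm{Var}\big((\beta^t\theta)_v\big)\le\sum_k\alpha_k\beta_{kv}^2/A^2\le f_v^2/a.$$
Theorem 3 and Lemma 1 give
$$\mathbb E(\hat P_t(v)-P_t(v))^2\le\delta^2f_v^2/4+c(V+1)^D(1+\log M)/M.$$
For a suitable $M=\mathrm{poly}(V)$, summing square roots gives $\mathbb E\|\hat P_t-P_t\|_1\le\delta$. Normalization at most doubles this error, and mixing adds at most $2\delta$. So $\mathbb E\|Q_t-P_t\|_1\le4\delta$.

When $f_v>0$, the binomial bound $\mathbb E(1+M_v)^{-1}\le1/((M+1)f_v)$ gives $\mathbb E[1/\hat f_v]\le2/f_v$. Also $\mathbb EP_t(v)^2\le2f_v^2/a$. The new document is independent of the corpus, so
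$$\mathbb E\sum_vP_t(v)^2/Q_t(v)\le4/(a\delta).$$

For probability vectors $P$ and $Q$, write $\mathrm{KL}(P\|Q)=\sum_v[P_v\log(P_v/Q_v)-P_v+Q_v]$. A term is at most $Q_v-P_v$ if $P_v\le Q_v$, and at most $(P_v-Q_v)\log(P_v/Q_v)$ otherwise. Using $\log^2u\le3\sqrt u$ for $u\ge1$, and Cauchy–Schwarz twice,
$$\mathrm{KL}(P\|Q)\le\|P-Q\|_1+\Big(3\|P-Q\|_1\Big(\sum_vP_v^2/Q_v\Big)^{1/2}\Big)^{1/2}.$$
Taking expectations, with Cauchy–Schwarz and Jensen's inequality, gives
$$\mathbb E\,\mathrm{KL}(P_t\|Q_t)\le4\delta+\sqrt{24}\,(\delta/a)^{1/4}\le\varepsilon/2.$$

*Long prefixes.* Let $t>t_0=RK$. By exchangeability, the additional loss from using only $t_0$ words is
$$H(w_{t_0+1}\mid w_{\le t_0})-H(w_{t+1}\mid w_{\le t})\le I(\theta;w_{t_0+1}\mid w_{\le t_0})\le I(\theta;w_{\le t_0})/t_0 .$$
The last step holds because the terms in the chain rule for $I(\theta;w_{\le t_0+1})$ are nonincreasing.

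The first $t_0$ words depend on $\theta$ only through the counts of their topic assignments. These counts take at most $\binom{t_0+K}{K}\le(e(1+R))^K$ values. The additional loss is therefore at most $\log(e(1+R))/R\le\varepsilon/2$.

The algorithm solves at most $(RK+1)V$ least-squares problems of size $\mathrm{poly}(V)$, which gives the running time. ∎

## 6. Conclusion and discussion

For LDA with $N=O(A)$, no choice of topics creates a gap between the risk attainable in polynomial time and the Bayes risk. Convexity plays no part in the proof. Self-decomposability makes posterior expectations stable under deleting and inserting words, and analytic continuation turns that stability into low degree. For general logistic-normal priors, typical documents remain hard under the noisy 3-XOR assumption.

The results have three main limitations.

- The exponents are very large, so the algorithms settle a complexity question and are not practical. We report no experiments.
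- We approximate posterior expectations to constant accuracy. We do not sample the full posterior or find its mode.
- For estimating $\theta$, our degree bound grows exponentially in $\sqrt{N/A}$. Long documents with badly conditioned topics are not covered, although Theorem 5 covers prediction at every length.

It also remains open whether Gibbs sampling attains the same guarantees, and whether CTM with a diagonal covariance behaves like LDA.
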